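# Third derivatives of shape functionals: symmetry, contact coordinates and convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Repeated differentiation of a shape functional requires a rule which carries a normal perturbation from one boundary to its neighbours. We consider all local rules, i.e., those given by differential operators of finite order, for smooth boundaries in $\mathbb R^N$. Such a rule makes the second and third derivatives of all domain integrals symmetric exactly if it comes locally from contact coordinates. A bounded domain with connected boundary can be treated in all its positions by one symmetric local rule if and only if it is convex. The domains in a ball of radius $R$ with principal curvatures at least $-\varepsilon$ can be treated by one such rule if and only if $\varepsilon R\le 1$. Among the symmetric local rules we determine those invariant under motions and, in the plane, the only one for which area and perimeter are both at most quadratic.

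**Keywords:** shape calculus, higher order derivatives, contact coordinates, support function, convexity.

## 1. Introduction

The first derivative of a shape functional depends only on the normal speed of the boundary. To differentiate again, one must say what "the same perturbation" means on a perturbed boundary. Eppler (2000) compared several answers for the functionals

$$J_1(\Omega)=\int_\Omega h\,dx,\qquad J_2(\Omega)=\int_\Gamma g\,dS_\Gamma,\qquad \Gamma=\partial\Omega .$$

Polar coordinates embed the problem into a Banach space and give symmetric derivatives of every order, but they need starshaped domains. The normal variation method applies to every smooth domain. It gives no such embedding, since it loses regularity (see also Bresch and Simon, 1998). Nevertheless, Eppler found that its second derivatives are symmetric. Its third derivatives are not (Remark 1 below).

This suggests the following question. *Which ways of transporting perturbations keep the third derivatives symmetric, and for which domains do they exist?* In particular, is a restriction like starshapedness unavoidable?

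Second derivatives are by now well understood. Bucur and Zolésio (1997) explained the nonsymmetric part in the velocity method by a Lie bracket, and Novruzi and Pierre (2002) gave the general structure theorem. Schulz (2014) obtained symmetric shape Hessians from Riemannian connections on the space of plane curves, whose curvature had been studied by Michor and Mumford (2006). Derivatives of higher order are usually taken with respect to deformations of a fixed reference domain (Guillaume and Masmoudi, 1994, Bao, Lai and Ma, 2025). They are then symmetric, but tied to that reference domain. Each of these papers studies a given method, whereas our question concerns all local methods at once.

The closest classification results known to us belong to other fields. Gardner, Hug and Weil (2013) characterized Minkowski addition and related operations under covariance assumptions. Bäcklund's theorem reduces transformations of jets of hypersurfaces to contact transformations, and Alonso-Blanco and Blázquez-Sanz (2005) showed that only point transformations act on all jets of order two or more. There a transformation is given in advance. Here its existence has to be proved, and no covariance is assumed.

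We answer the question for local rules of any finite order and in every dimension. At first we show that symmetry up to order three forces the rule to come from contact coordinates, and hence from a Banach space embedding. Based on this, we obtain a topological obstruction. It gives the characterization of convexity and the sharp condition $\varepsilon R\le1$ stated in the abstract. In particular, no local rule has symmetric second and third derivatives for all smooth domains, however small the set in which they are required to lie. Then the symmetric local rules invariant under motions are listed. Finally, the Dido problem is shown to single out the support function.

## 2. Transport rules and higher derivatives

Let $N\ge2$ and $m=N-1$. All functions and hypersurfaces are of class $C^\infty$ unless stated otherwise. A hypersurface $\Gamma\subset\mathbb R^N$ carries a unit normal $\vec n$, the outer one if $\Gamma=\partial\Omega$. The eigenvalues of $S=d\vec n$ are the principal curvatures, positive for a ball. By $B_R$ we denote the open ball of radius $R$ about the origin. Motions are assumed to preserve orientation.

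For a normal perturbation $\rho\vec n$ we have

$$dJ_1(\Gamma)[\rho]=\int_\Gamma h\rho\,dS_\Gamma,\qquad dJ_2(\Gamma)[\rho]=\int_\Gamma\Big(\frac{\partial g}{\partial n}+g\operatorname{tr}S\Big)\rho\,dS_\Gamma . \tag{1}$$

Perturbations have compact support, so that $\Gamma$ may also be a piece of a boundary.

Let $M^k$ be the manifold of $k$-jets of hypersurfaces with a chosen normal. For a graph $x=(z,u(z))$, $z\in\mathbb R^m$, the coordinates of the jet are $z$ and the derivatives of $u$ of orders $0,\dots,k$.

DEFINITION 1 *A **local rule** consists of an integer $k\ge2$, an open set $\mathcal U\subset M^k$ of **admitted** jets, and a bilinear differential operator $C_\Gamma(\nu,\rho)$ on each hypersurface $\Gamma$ whose jets are all admitted. The operator has order at most $k$, and in graph coordinates its coefficients are smooth functions on $\mathcal U$.*

Such hypersurfaces, and domains bounded by them, are also called admitted. Let $\Gamma_t$ move with normal speed $\nu$, and let $\partial_t^\circ$ be the derivative along the normal trajectories. For functions $\rho_t$ on $\Gamma_t$ we put

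$$D_t\rho=\partial_t^\circ\rho+C_{\Gamma_t}(\nu,\rho), \tag{2}$$

and regard $\rho$ as unchanged if $D_t\rho=0$. In geometric language, $D$ is a connection on the space of shapes. Higher derivatives are defined by

$$d^{\,l+1}J(\Gamma_0)[\rho_1;\dots;\rho_l;\nu]=\frac{d}{dt}\,d^{\,l}J(\Gamma_t)[\rho_{1,t};\dots;\rho_{l,t}]\Big|_{t=0}, \tag{3}$$

where $\rho_{i,0}=\rho_i$ and $D_t\rho_{i,t}=0$ at $t=0$. By induction from (1), they are well defined and are integrals of multilinear differential expressions in their arguments.

DEFINITION 2 *A local rule is **symmetric** if $d^2J_1(\Gamma)$ and $d^3J_1(\Gamma)$ are symmetric for all admitted $\Gamma$ and all $h\in C^\infty(\mathbb R^N)$.*

REMARK 1 The normal variation method is the rule $C=0$. For the perimeter $\mathcal P$ of a plane domain with curvature $\kappa$ and arclength $s$ it gives

$$d^2\mathcal P[\rho;\nu]=\int_\Gamma\rho_s\nu_s\,ds,\qquad d^3\mathcal P[\rho;\nu;\mu]=-\int_\Gamma\kappa\mu\,\rho_s\nu_s\,ds .$$

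The first formula is in Eppler (2000). The second follows from it, because the variation of $ds$ is $\kappa\mu\,ds$. On the unit circle, $d^3\mathcal P[\cos s;\cos s;1]=-\pi$, whereas $d^3\mathcal P[\cos s;1;\cos s]=0$.

Further rules are obtained as follows. Let $M=\mathbb R^N\times\mathbb S^m$ be the set of pairs $(x,\vec n)$, let $\pi:M^k\to M$ be the projection, and put $\omega=\langle\vec n,dx\rangle$. This form vanishes on the lift $\hat\Gamma=\{(x,\vec n(x))\mid x\in\Gamma\}$. The tangent space of the lift is

$$\operatorname{graph}S=\{(a,Sa)\mid a\perp\vec n\}.$$

Functions $y\in\mathbb R^m$, $v\in\mathbb R$, $q\in\mathbb R^m$ on an open part of $M$ are **contact coordinates** if

$$\omega=\lambda\,(dv-q\cdot dy),\qquad\lambda>0 . \tag{4}$$

They are indeed local coordinates, since $\omega\wedge(d\omega)^m\ne0$.

Admit those $\Gamma$ for which $y|_{\hat\Gamma}$ is a local diffeomorphism. Then $\hat\Gamma$ is locally given by $v=v(y)$, $q=\nabla v(y)$, and by (4) a moving hypersurface has normal speed $\lambda\,\partial_tv$. Keeping the variation of $v(\cdot)$ fixed means using

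$$D_t\rho=\lambda\,\partial_t|_y\,(\rho/\lambda). \tag{5}$$

This is a local rule with $k=2$. Indeed, along the normal trajectories the lift has velocity $(\nu\vec n,-\nabla_\Gamma\nu)$. To keep $y$ fixed, one adds a unique vector $(a,Sa)$, and $a$ is linear in $\nu$ and $\nabla_\Gamma\nu$. The rule (5) is not affected by the changes

$$\tilde y=\Psi(y),\qquad\tilde v=A_1(y)\,v+A_0(y), \tag{6}$$

where $\Psi$ is a local diffeomorphism and $A_1>0$. Hence $y$ may take its values in a manifold.

**Examples.** Polar coordinates correspond to $y=x/|x|$, $v=|x|$, $\lambda=\langle\vec n,y\rangle$. The support function corresponds to $y=\vec n$, $v=p:=\langle x,\vec n\rangle$, $\lambda=1$.

REMARK 2 Perturbations along a fixed transversal field on a reference boundary are also of type (5), with $(y,v)$ the associated tubular coordinates. Derivatives that depend on tangential components or on the extension of a vector field are not functions of $\Gamma$ and the normal speeds alone. They are not considered here.

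## 3. Third derivatives

The main result of this section says that there are no other symmetric rules.

THEOREM 1 *For a local rule the following statements are equivalent.*

(i) *The rule is symmetric.*

(ii) *Every admitted jet $j$ has a neighbourhood in which the rule is given by (5) for some contact coordinates near $\pi(j)$.*

(iii) *The derivatives of $J_1$ and $J_2$ of all orders are symmetric, for all $h$ and $g$.*

*The coordinates in (ii) are unique near $\pi(j)$ up to the changes (6).*

For the proof we work with graphs $x=(z,u(z))$ with upward normal, and put $W=\sqrt{1+|\nabla u|^2}$. The perturbations $\rho$ and $\nu$ are represented by the variations $\varphi=W\rho$ and $\psi=W\nu$ of $u$. Since $\partial_t^\circ=\partial_t-W^{-2}\psi\,\nabla u\cdot\nabla$, formula (2) becomes

$$W\,D_t\rho=\partial_t\varphi+K_\psi\varphi,\qquad K_\psi\varphi=\sum_{\alpha,\beta}K^{\alpha\beta}(j^ku)\,\partial^\alpha\psi\,\partial^\beta\varphi . \tag{7}$$

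Let $\delta_\chi$ denote differentiation with respect to $u$ in the direction $\chi$, and set

$$\mathcal T(\varphi,\psi)=K_\varphi\psi-K_\psi\varphi,\qquad\mathcal R(\psi,\chi)=\delta_\psi K_\chi-\delta_\chi K_\psi+[K_\psi,K_\chi].$$

These are the torsion and the curvature of the connection. The first lemma contains the usual Ricci identities.

LEMMA 1 *We have*

$$d^2J_1[\varphi;\psi]-d^2J_1[\psi;\varphi]=dJ_1[\mathcal T(\varphi,\psi)], \tag{8}$$

*and, if $\mathcal T\equiv0$,*

$$d^3J_1[\varphi;\psi;\chi]-d^3J_1[\varphi;\chi;\psi]=dJ_1[\mathcal R(\psi,\chi)\varphi]. \tag{9}$$

*The rule is symmetric if and only if $\mathcal T\equiv0$ and $\mathcal R\equiv0$ in all graph coordinates.*

*Proof.* Let $J',J'',J'''$ be the ordinary derivatives of $J_1$ with respect to $u$. From (3) and (7),

$$d^2J_1[\varphi;\psi]=J''[\varphi,\psi]-J'[K_\psi\varphi],$$

which gives (8). Differentiating again, we find

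$$\begin{aligned}d^3J_1[\varphi;\psi;\chi]={}&J'''[\varphi,\psi,\chi]-J''[K_\psi\varphi,\chi]-J''[K_\chi\varphi,\psi]-d^2J_1[\varphi;K_\chi\psi]\\&+J'[K_\psi K_\chi\varphi-(\delta_\chi K_\psi)\varphi].\end{aligned}$$

If $\mathcal T\equiv0$, the first line is symmetric in $\psi,\chi$, and (9) follows. The last assertion holds because $J'[\varphi]=\int h(z,u(z))\varphi\,dz$ with arbitrary $h$, and because a partition of unity reduces general perturbations to those supported in a graph. ■

The next lemma removes all operators of higher order. It is in the spirit of the theorem of Kirillov (1976) that local Lie brackets of functions have order at most one.

LEMMA 2 *If $\mathcal R\equiv0$, then $K_\psi\varphi$ contains no derivatives of $\varphi$ of order greater than one.*

*Proof.* Let $l$ be the largest $|\beta|$ for which some $K^{\alpha\beta}$ is not identically zero, and suppose $l\ge2$. Fix an admitted graph $u$ along which such a coefficient does not vanish identically, and put

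$$\sigma_\psi(z,\xi)=\sum_{\alpha}\sum_{|\beta|=l}K^{\alpha\beta}(j^ku(z))\,\partial^\alpha\psi(z)\,\xi^\beta .$$

The operators $\delta_\psi K_\chi$ and $\delta_\chi K_\psi$ have order at most $l<2l-1$. Hence the part of order $2l-1$ of $[K_\psi,K_\chi]$ vanishes:

$$\nabla_\xi\sigma_\psi\cdot\nabla_z\sigma_\chi-\nabla_z\sigma_\psi\cdot\nabla_\xi\sigma_\chi=0\qquad\text{for all }\psi,\chi .$$

At each point $(z,\xi)$, the gradients $\nabla_{z,\xi}\sigma_\psi$ therefore form an isotropic subspace of the symplectic space $\mathbb R^{2m}$. Its dimension is at most $m$.

Choose $\xi_0$ such that the differential operator $P\psi=\sigma_\psi(\cdot,\xi_0)$ is not zero, and choose $z_0$ where its principal symbol is not zero. The $m+1$ functionals

$$\psi\mapsto P\psi(z_0),\qquad\psi\mapsto\partial_i(P\psi)(z_0),\quad i=1,\dots,m,$$

are linearly independent. To see this, take a relation with coefficients $c_0,c_1,\dots,c_m$. Its terms of highest order say that the product of the principal symbol and the linear form with coefficients $c_1,\dots,c_m$ is the zero polynomial. Thus $c_1=\dots=c_m=0$, and then $c_0=0$.

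All these functionals are linear functions of $\nabla_{z,\xi}\sigma_\psi(z_0,\xi_0)$. For the first one this is Euler's identity $l\sigma_\psi=\xi\cdot\nabla_\xi\sigma_\psi$. So the isotropic subspace has dimension at least $m+1$, a contradiction. ■

*Proof of Theorem 1.* Assume (i). By Lemmas 1 and 2, $K_\psi\varphi$ is symmetric in $\psi,\varphi$ and has order at most one in each of them. Thus

$$K_\psi\varphi=V_\psi\cdot\nabla\varphi+w_\psi\varphi,\qquad V_\psi=a\nabla\psi+b\,\psi,\qquad w_\psi=b\cdot\nabla\psi+c\,\psi, \tag{10}$$

where the symmetric matrix $a$, the vector $b$ and the scalar $c$ are functions of the $k$-jet. With summation over repeated indices, we introduce the following forms on $\mathcal U$:

$$\vartheta=du-u_i\,dz_i,\qquad\vartheta_i=du_i-u_{il}\,dz_l,$$

$$\eta_i=dz_i-a_{il}\vartheta_l-b_i\vartheta,\qquad\zeta=b_i\vartheta_i+c\,\vartheta .$$

On the jet curve or surface $z\mapsto j^ku(z)$ of a graph, $\eta_i$ restricts to $dz_i$. Hence the common kernel $\mathcal D$ of the $\eta_i$ has codimension $m$ and is complementary to the tangent space of $j^ku$.

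We claim that $d\eta_i$ and $d\zeta$ vanish on $\mathcal D$. Consider the map $H(s,t,z)=j^k(u+s\psi+t\chi)(z)$. Since $H^*\vartheta=\psi\,ds+\chi\,dt$ and $H^*\vartheta_i=\partial_i\psi\,ds+\partial_i\chi\,dt$, we have

$$H^*\eta=dz-V_\psi\,ds-V_\chi\,dt,\qquad H^*\zeta=w_\psi\,ds+w_\chi\,dt . \tag{11}$$

So $H$ maps the fields $X=\partial_s+V_\psi\cdot\nabla$ and $Y=\partial_t+V_\chi\cdot\nabla$ into $\mathcal D$. Moreover,

$$0=\mathcal R(\psi,\chi)=[X+w_\psi,\,Y+w_\chi]=[X,Y]+(Xw_\chi-Yw_\psi).$$

The vector field and the function on the right vanish separately. By (11), $d\eta_i$ and $d\zeta$ therefore vanish on the pair $H_*X$, $H_*Y$. At $s=t=0$, the vector $H_*X$ equals $j^k\psi(z)$ modulo the tangent space of $j^ku$. As $\psi$ varies, it runs through all of $\mathcal D$ at the jet $j^ku(z)$. The same holds independently for $H_*Y$, which proves the claim.

By the Frobenius theorem, locally $\mathcal D=\ker dy$ with $y=(y_1,\dots,y_m)$. By the Poincaré lemma with parameters, there is a function $f$ with $df=\zeta$ on $\mathcal D$. The differentials $dy_i$ and $df$ are linear combinations of the $\eta_l$ and $\zeta$, hence of $dz_l$, $du$ and $du_l$ only. Consequently, in a small coordinate box $y$ and $f$ depend only on the first jet, i.e., they are functions on $M$.

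Now $d\vartheta=dz_i\wedge\vartheta_i$. On $\mathcal D$ we obtain

$$e^{-f}d(e^f\vartheta)=b_i\,\vartheta_i\wedge\vartheta+(a_{il}\vartheta_l+b_i\vartheta)\wedge\vartheta_i=0,$$

because $a$ is symmetric. So the form $e^f\vartheta$ on $M$ is closed on the level sets of $y$. A second use of the Poincaré lemma gives functions $v,q$ on $M$ with

$$e^f\vartheta=dv-q\cdot dy .$$

Since $\omega=\vartheta/W$, this is (4) with $\lambda=e^{-f}/W$. The map $y$ is a local diffeomorphism on each lift under consideration, because $\mathcal D$ is complementary to $j^ku$. For a moving graph with $\partial_tu=\psi$, the computation (11) shows that $\partial_t|_y=\partial_t+V_\psi\cdot\nabla$ and $\partial_t|_yf=w_\psi$. Therefore

$$W\lambda\,\partial_t|_y(\rho/\lambda)=e^{-f}\,\partial_t|_y(e^f\varphi)=\partial_t\varphi+K_\psi\varphi, \tag{12}$$

and (ii) is proved.

Suppose that $(\tilde y,\tilde v,\tilde q)$, with $\tilde\lambda=e^{-\tilde f}/W$, gives the same rule near $j$. Comparing the operators (12), we see that $d\tilde y$ and $d(\tilde f-f)$ vanish on all vectors $H_*X$, hence on $\mathcal D$. So $\tilde y$ and $\tilde f-f$ are functions of $y$. On the level sets of $y$ we have $d\tilde v=e^{\tilde f-f}dv$, which gives (6).

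Assume (ii). For perturbations supported in a small piece of $\Gamma$, the derivatives (3) are ordinary derivatives with respect to $v(\cdot)$ in the directions $\rho_i/\lambda$, so they are symmetric. In general, split all $\rho_i$ by a fine partition of unity. Terms whose supports have no common point vanish for every order of the arguments, and the others are of the kind just treated. This proves (iii), which contains (i). ■

Eppler (2000, Remark 10) deduced symmetry from a Banach space embedding. At order three the converse is true.

COROLLARY 1 *Let a symmetric local rule admit the compact boundary $\Gamma_0$. Then the hypersurfaces $C^k$-close to $\Gamma_0$ correspond bijectively to the functions $v$ near zero in $C^k(\Gamma_0)$, in such a way that the rule keeps the variation of $v$ fixed. For every $l\ge k$, the hypersurface is of class $C^l$ if and only if $v$ is.*

*Proof.* Near each point of $\hat\Gamma_0$ use (6) to arrange that $y$ takes values in $\Gamma_0$, and that $y=x$, $v=0$, $\lambda=1$ on $\hat\Gamma_0$. These conditions determine $\Psi$, $A_0$ and $A_1$. The local systems therefore fit together to a map from a neighbourhood of $\hat\Gamma_0$ into the space of $1$-jets of functions on $\Gamma_0$. This map is a local diffeomorphism and is injective on the compact set $\hat\Gamma_0$. After shrinking, it is a diffeomorphism onto a neighbourhood of the zero section.

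By (4), it matches the lifts near $\hat\Gamma_0$ with the graphs of $(v,dv)$ near zero. Either submanifold is of class $C^{l-1}$ exactly if the hypersurface, respectively the function, is of class $C^l$. ■

One might hope to avoid the issue by differentiating only at optimal domains. The sufficient condition for $J_1$ is $h=0$, $\partial h/\partial n>0$ on $\Gamma$ (Eppler, 2000, Theorem 2). Then $dJ_1=0$, and the right-hand sides of (8) and (9) vanish. However, this gains only one order.

COROLLARY 2 *Suppose that, for a local rule, $d^3J_1(\Gamma)$ and $d^4J_1(\Gamma)$ are symmetric whenever the hypersurface $\Gamma$ is admitted and $h=0$, $\partial h/\partial n>0$ on $\Gamma$. Then the rule is symmetric.*

*Proof.* For a small admitted graph $u_0$ take $h=x_N-u_0(z)$ near the graph. At $u_0$ we have $J'=0$ and $J''[\varphi,\psi]=\int\varphi\psi\,dz$. Differentiation of the identity (8) according to (3) gives

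$$0=d^3J_1[\varphi;\psi;\chi]-d^3J_1[\psi;\varphi;\chi]=\int\mathcal T(\varphi,\psi)\,\chi\,dz .$$

As $u_0$ is arbitrary, $\mathcal T\equiv0$. Now (9) holds, and its differentiation gives $\mathcal R\equiv0$ in the same way. ■

## 4. Admissible domains for symmetric rules

Given a symmetric local rule and an admitted jet $j$ with $\pi(j)=(x,\vec n)$, take coordinates from Theorem 1 and put

$$F(j)=\ker dy\subset T_{\pi(j)}M,\qquad L(j)=F(j)\cap\ker\omega .$$

By (6), these spaces do not depend on the choice of coordinates.

LEMMA 3 *The space $F(j)$ is constant on each connected set of admitted jets with the same $\pi(j)$. If $S$ is the shape operator of $j$, then $L(j)\cap\operatorname{graph}S=\{0\}$. Moreover, there are a subspace $E\subset\vec n^\perp$ and a symmetric operator $\Lambda$ on $E$ such that*

$$L(j)=\{(a,\Lambda a+b)\mid a\in E,\ b\in\vec n^\perp\cap E^\perp\}. \tag{13}$$

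*Proof.* The same coordinates serve for all jets near $j$, which gives the first assertion. The second holds because $y|_{\hat\Gamma}$ is a local diffeomorphism.

By (4), the space $L(j)=\{dy=0,\ dv=0\}\subset\vec n^\perp\times\vec n^\perp$ has dimension $m$, and $d\omega$ vanishes on it. This means that $\langle b,a'\rangle=\langle b',a\rangle$ for any two of its elements $(a,b)$, $(a',b')$. Let $E$ be its projection to the first factor. If $(0,b)\in L(j)$, then $b\perp E$, and by counting dimensions every such $b$ occurs. Hence the $E$-component of the second entry is a linear function $\Lambda a$ of the first, and $\Lambda$ is symmetric. ■

### 4.1. Conditions of first order

Strict starshapedness, $\langle x,\vec n\rangle>0$, involves only the point and the normal. Every symmetric rule with an admissibility condition of this kind is locally a curvilinear version of the polar one.

COROLLARY 3 *Let a symmetric local rule admit all jets over an open set $O\subset M$. Then, locally in $O$, the functions $y$ and $v$ depend on $x$ only. They form curvilinear coordinates in $\mathbb R^N$, and the admitted hypersurfaces are transversal to the curves $y=\mathrm{const}$.*

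*Proof.* The fibres of $\pi$ are connected, so $L$ meets $\operatorname{graph}S$ trivially for every symmetric $S$. If $\Lambda$ had an eigenvalue $\kappa$, this would fail for $S=\kappa I$. Hence $E=\{0\}$ and $L=\{0\}\times\vec n^\perp$. Since $dy$ and $dv$ vanish on $L$, the assertion follows. ■

### 4.2. Conditions on the curvature

The following lemma is the global obstruction. The rule itself is not assumed to have any invariance.

LEMMA 4 *Let $\alpha,\beta>0$ and $R>1/\alpha+2/\beta$. Let $\Gamma_0$ be a connected hypersurface on which every number in $[-\alpha,\beta]$ occurs as a principal curvature. Then no symmetric local rule admits $G\Gamma_0\cap B_R$ for all motions $G$.*

*Proof.* Suppose that such a rule exists.

*Step 1: a foliation of $B_R\times\mathbb S^m$.* Fix $e\in B_R\times\mathbb S^m$. Consider the pairs $(x_0,G)$ such that $x_0\in\Gamma_0$ and $G$ carries $(x_0,\vec n(x_0))$ to $e$. They form a bundle over $\Gamma_0$ with fibre $SO(m)$, hence a connected set. By Lemma 3, the jets of $G\Gamma_0$ at $Gx_0$ all give the same spaces $F_e$ and $L_e$.

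For fixed $x_0$ we can locally choose $G$ as a smooth function of $e$. So locally $F_e=\ker dy$ for one system of contact coordinates. Thus $F$ is a smooth integrable field of $N$-planes.

*Step 2: transversality.* The operator $\Lambda$ belonging to $L_e$ has no eigenvalue $\kappa\in[-\alpha,\beta]$. Otherwise, let $a$ be an eigenvector, and choose $x_0$ where $\kappa$ is a principal curvature. Choose $G$ as in Step 1 so that it also carries a corresponding principal direction to the line through $a$. Then $(a,\kappa a)$ lies in $L_e$ and is tangent to the lift of $G\Gamma_0$, contrary to Lemma 3.

Put $\kappa_0=(\beta-\alpha)/2$ and $\kappa_1=(\beta+\alpha)/2$. By (13), every nonzero $(a,b)\in L_e$ satisfies $|b-\kappa_0a|>\kappa_1|a|$. If $S$ is symmetric with spectrum in $[-\alpha,\beta]$, then $|Sa-\kappa_0a|\le\kappa_1|a|$. Hence

$$F_e\cap\operatorname{graph}S=\{0\}\qquad\text{whenever }-\alpha I\le S\le\beta I . \tag{14}$$

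*Step 3: a global first integral.* Let $r=1/\beta$, and use the coordinates $(c,\vec n)$ with $c=x-r\vec n$ on

$$Z=\{(x,\vec n)\mid|c|<R-r\}\subset B_R\times\mathbb S^m .$$

The fibres $c=\mathrm{const}$ are lifts of spheres with $S=\beta I$. They are compact, and by (14) their tangent spaces are complementary to $F$.

We apply the classical argument of Ehresmann (1951). By compactness, every path in $B_{R-r}$ has a unique lift tangent to $F$ from any initial point above it. So each leaf in $Z$ covers the ball $B_{R-r}$, and is therefore a graph over it. Let $(0,Y(c,\vec n))$ be the point at which the leaf through $(c,\vec n)$ meets the fibre $c=0$. Then $Y:Z\to\mathbb S^m$ is smooth, $\ker dY=F$, and each $Y(c,\cdot)$ is a diffeomorphism isotopic to the identity.

*Step 4: the case $N\ge3$.* Take a circle of radius $r+1/\alpha<R-r$ about the origin, and let $\Sigma$ be the boundary of its $r$-neighbourhood. Its lift lies in $Z$, with $c$ running through the circle. Its principal curvatures are $\beta$ and

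$$\frac{t}{r+1/\alpha+rt},\qquad t=\langle\vec n,c/|c|\rangle\in[-1,1],$$

and they belong to $[-\alpha,\beta]$. By (14), $Y|_{\hat\Sigma}$ is a local diffeomorphism. So the compact connected manifold $\Sigma\cong\mathbb S^1\times\mathbb S^{N-2}$ covers the simply connected sphere $\mathbb S^{N-1}$. It would then be diffeomorphic to that sphere, which is false.

*Step 5: the case $N=2$.* Write $\vec n=(\cos\theta,\sin\theta)$ and $\vec\tau=d\vec n/d\theta$, and regard $Y$ as an angle. By (14), $dY(\vec\tau,\kappa\vec\tau)\neq0$ for $\kappa\in[-\alpha,\beta]$. By Step 3 this number is positive for $\kappa=\beta$, hence also for $\kappa=-\alpha$.

Consider the loop $\theta\mapsto(x,\vec n)=(-\vec n/\alpha,\vec n)$. It lies in $Z$ and is homotopic there to the fibre $c=0$, so $Y$ has degree one on it. But its velocity is $-\alpha^{-1}(\vec\tau,-\alpha\vec\tau)$, so $Y$ strictly decreases along it. This is a contradiction. ■

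THEOREM 2 *Let $\Omega\subset\mathbb R^N$ be a bounded smooth domain with connected boundary. A symmetric local rule admitting $G\Omega$ for all motions $G$ exists if and only if $\Omega$ is convex. Moreover, there is one symmetric local rule which admits all smooth convex domains.*

*Proof.* If $\Omega$ is not convex, the least principal curvature of $\partial\Omega$ is negative somewhere. It is positive at a point farthest from the origin. By connectedness it takes all values in some interval $[-\alpha,\beta]$ with $\alpha,\beta>0$, and Lemma 4 applies for large $R$.

For the converse the support function does not suffice, since it needs $\det S\ne0$. We modify it as follows. Put $\Phi(x)=\sqrt{1+|x|^2}$, so that $|\nabla\Phi|<1$ and $\nabla^2\Phi>0$. For each $(x,\vec n)\in M$ there is a unique $\lambda>0$ for which

$$y=\nabla\Phi(x)+\vec n/\lambda$$

is a unit vector, and $\lambda$ is smooth. With $v=\langle x,y\rangle-\Phi(x)$ we obtain $dv=\omega/\lambda+\langle x,dy\rangle$, which is (4). If $S\ge0$ and $0\ne a\perp\vec n$, then

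$$\langle dy(a,Sa),a\rangle=\langle\nabla^2\Phi\,a,a\rangle+\langle Sa,a\rangle/\lambda>0 .$$

So the rule (5) admits every smooth convex domain, and it is symmetric by Theorem 1. ■

If the domains are confined to a ball, some concavity is possible. Its amount can be determined exactly.

THEOREM 3 *Let $R>0$ and $\varepsilon\ge0$. Consider the smooth domains with closure in $B_R$ and all principal curvatures at least $-\varepsilon$. A symmetric local rule admitting all of them exists if and only if $\varepsilon R\le1$. The same is true if only domains diffeomorphic to a ball are considered.*

*Proof.* Let $\varepsilon R>1$, and choose $\delta>0$ with $R-2\delta>1/\varepsilon+2\delta$. Consider the radial functions $\frac\delta2(1-tb)$, $0\le t\le1$, where $b:\mathbb S^m\to[0,\frac12]$ is a bump function. Take it so sharp that for $t=1$ some principal curvature is less than $-\varepsilon$. For a suitable $t$ we get a starshaped domain $\Omega_0$, with closure in $B_\delta$, whose least principal curvature has minimum exactly $-\varepsilon$.

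At a boundary point farthest from the origin, all principal curvatures exceed $1/\delta$. So every value in $[-\varepsilon,1/\delta]$ occurs. Each copy $G\Omega_0$ whose boundary meets $B_{R-2\delta}$ has its closure in $B_R$. Lemma 4, with $\alpha=\varepsilon$, $\beta=1/\delta$ and radius $R-2\delta$, excludes a symmetric rule.

Let $\varepsilon R\le1$. By scaling, assume $R=1$. We use the hyperbolic Gauss map (see Epstein, 1986). For $|x|<1$ put

$$\varrho=\frac{1-|x|^2}{2(1+\langle x,\vec n\rangle)},\qquad y=\frac{x+\varrho\vec n}{1-\varrho}.$$

Here $0<\varrho\le(1+|x|)/2<1$, and a direct calculation gives $|y|=1$. Differentiating $x=(1-\varrho)y-\varrho\vec n$, we get

$$dx=(1-\varrho)\,dy-(y+\vec n)\,d\varrho-\varrho\,d\vec n,$$

$$\omega=(1-\varrho)\langle\vec n,dy\rangle-(1+\langle\vec n,y\rangle)\,d\varrho .$$

We have $y\ne-\vec n$, since otherwise $|x|=1$. So (4) holds with $v=-\varrho$ and $\lambda=1+\langle\vec n,y\rangle$.

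If $dy$ vanishes on a vector $(a,Sa)\neq0$, then so does $d\varrho$, and hence $a=-\varrho Sa$. Thus $S$ has the eigenvalue $-1/\varrho<-1$. Consequently, the rule (5) admits all hypersurfaces in $B_1$ with principal curvatures at least $-1$. ■

REMARK 3 By Theorem 3, no symmetric local rule admits all smooth domains contained in a given nonempty open set. In particular, the asymmetry in Remark 1 cannot be repaired on all domains by any local correction term, even one depending on the position and on derivatives of the curvature.

REMARK 4 Locality is essential. A smooth Jordan curve is determined by its exterior conformal map $w\mapsto aw+a_0+a_1w^{-1}+\dots$ with $a>0$. These maps form an open subset of a real Fréchet space. Keeping the variation of the map fixed gives symmetric derivatives on all smooth Jordan domains, but this transport is not local.

### 4.3. Rules invariant under motions

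The rules constructed in Theorems 2 and 3 distinguish an origin. We call a rule **invariant** if $\mathcal U$ and $C$ are preserved by all motions.

THEOREM 4 *A symmetric invariant local rule admits only jets with $\det S\ne0$. On each component of $\mathcal U$ it has the form*

$$C_\Gamma(\nu,\rho)=\langle S^{-1}\nabla_\Gamma\nu,\nabla_\Gamma\rho\rangle+\gamma\,\nu\rho \tag{15}$$

*with a constant $\gamma$. Conversely, each rule (15) is symmetric and invariant. It belongs to $y=\vec n$ and $v=(e^{\gamma p}-1)/\gamma$, where $p=\langle x,\vec n\rangle$, with $v=p$ for $\gamma=0$.*

*Proof.* Take coordinates as in Theorem 1 at an admitted jet $j$. We may assume that $e=\pi(j)$ lies over the origin. For motions $G$ near the identity, $(y,v,q)\circ G$ describes the same rule in a fixed neighbourhood of $j$. So it is related to $(y,v,q)$ by (6), and the infinitesimal motions act on the variable $y$.

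Those which fix $y(e)$ form a subalgebra $\mathfrak f$. It has codimension $m$, because motions act transitively on $M$. It contains the algebra $\mathfrak{so}(m)$ of the rotations fixing $e$. Let $\mathfrak t$ be the space of translations in $\mathfrak f$, and let $\mathfrak r$ be the image of $\mathfrak f$ in $\mathfrak{so}(N)$. Then $\mathfrak t$ is invariant under $\mathfrak r$, and

$$\dim\mathfrak t+\dim\mathfrak r=1+\dim\mathfrak{so}(N).$$

The action of $\mathfrak{so}(m)$ on $\mathfrak{so}(N)/\mathfrak{so}(m)\cong\mathbb R^m$ is irreducible, so $\mathfrak r$ is $\mathfrak{so}(m)$ or $\mathfrak{so}(N)$. In the second case $\mathfrak t$ would be a line invariant under all rotations, which is impossible. Hence $\mathfrak t=\mathbb R^N$ and $F(j)=\ker d\vec n$.

This holds at every admitted jet. So we can take $y=\vec n$, and admissibility implies $\det S\neq0$. On the level sets of $\vec n$ we have $\lambda\,dv=\omega=dp$. Thus $v=v(\vec n,p)$ and $\lambda=1/v_p$.

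The function $\gamma=v_{pp}/v_p$ is not affected by (6). A motion rotates $\vec n$ and adds a function of $\vec n$ to $p$, so replacing $v$ by $v\circ G$ replaces $\gamma$ by $\gamma\circ G$. Therefore $\gamma$ is locally constant, and $v$ has the stated form up to (6). Finally,

$$\partial_t|_{\vec n}=\partial_t^\circ+\langle S^{-1}\nabla_\Gamma\nu,\nabla_\Gamma\,\cdot\,\rangle,\qquad\partial_t|_{\vec n}\,p=\nu,$$

so that (5) becomes (15). The same computation and Theorem 1 give the converse. ■

REMARK 5 The constant $\gamma$ has the dimension of an inverse length. Hence the support function gives the only symmetric local rule which is invariant under motions and dilations.

## 5. The Dido problem

Let $N=2$. The Dido problem involves the area $\mathcal A$ and the perimeter $\mathcal P$. Eppler (2000) observed that the third derivative of the area vanishes in polar coordinates. That of the perimeter does not, so the sufficient optimality condition needs an estimate of the remainder. We ask for which symmetric rules both third derivatives vanish. No invariance is assumed.

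THEOREM 5 *A symmetric local rule in the plane satisfies $d^3\mathcal A=d^3\mathcal P=0$ on all admitted curves if and only if it is the rule of the support function. That is, $\kappa\ne0$ on all admitted jets and $C_\Gamma(\nu,\rho)=\nu_s\rho_s/\kappa$.*

*Proof.* Write $\vec n=(\cos\theta,\sin\theta)$ and $\vec\tau=d\vec n/d\theta$. For the support function $p(\theta)$ and its variation $\varphi$, formula (1) reads

$$d\mathcal A[\varphi]=\int\varphi\,(p+p'')\,d\theta,\qquad d\mathcal P[\varphi]=\int\varphi\,d\theta .$$

Hence both third derivatives vanish.

Conversely, take contact coordinates from Theorem 1, with $y$ increasing in the direction $\vec\tau$. Regard $x$, $\theta$ and $\lambda$ as functions of $(y,v,q)$. For a variation $\varphi$ of $v(\cdot)$, the first derivatives of $\mathcal A$ and $\mathcal P$ are

$$\int\varphi\,\lambda\,\langle\vec\tau,\,x_y+x_vv'+x_qv''\rangle\,dy,\qquad\int\varphi\,\lambda\,(\theta_y+\theta_vv'+\theta_qv'')\,dy,$$

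evaluated at $q=v'$. The third derivatives vanish only if both densities are locally affine in $(v,v',v'')$ for fixed $y$. In particular, the coefficients of $v''$ depend on $y$ alone. Since $\langle\vec n,x_q\rangle=\omega(\partial_q)=0$, this gives

$$\lambda\,x_q=a(y)\,\vec\tau,\qquad\lambda\,\theta_q=b(y). \tag{16}$$

Suppose that $b\ne0$ on some interval. Put $\varrho=a/b$ and $c=x-\varrho(y)\vec n$. By (16), $c_q=0$, so $c=c(y,v)$. Comparison of $\omega=\langle\vec n,dc\rangle+\varrho'dy$ with (4) yields

$$\lambda=\langle\vec n,c_v\rangle,\qquad-\lambda q=\langle\vec n,c_y\rangle+\varrho' .$$

Fix $(y,v)$ and use $\theta$ in place of $q$ as the variable. By (16), $dq/d\theta=\lambda/b$, and hence $q=q_0-\langle\vec\tau,c_v\rangle/b$ with a constant $q_0$. It follows that

$$b^{-1}\langle\vec n,c_v\rangle\langle\vec\tau,c_v\rangle=\langle\vec n,c_y+q_0c_v\rangle+\varrho'$$

on an interval of values of $\theta$. As $\lambda>0$, we have $c_v\ne0$. So the left-hand side is a trigonometric polynomial of degree exactly two, whereas the right-hand side has degree at most one. This contradiction shows that $b\equiv0$.

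Now $a\ne0$, because $\partial_q$ is not the zero vector. By (16), $\theta$ and $p=\langle x,\vec n\rangle$ are functions of $(y,v)$. For $w=\langle x,\vec\tau\rangle$ we have $w_q=a/\lambda$ and $\omega=dp-w\,d\theta$. Comparison with (4) yields

$$\lambda=p_v-w\theta_v,\qquad q=\frac{w\theta_y-p_y}{p_v-w\theta_v}.$$

Differentiate the last expression with respect to $w$ for fixed $(y,v)$, and use $dq/dw=\lambda/a$. The result is

$$(p_v-w\theta_v)^3=a\,(\theta_yp_v-\theta_vp_y).$$

The right-hand side does not depend on $w$, so $\theta_v=0$. Then $p_v^2=a(y)\,\theta'(y)$, and this is not zero since $p_v=\lambda$. Thus $\theta$ is a locally invertible function of $y$, and $p$ is affine in $v$ with positive slope. The passage from $(y,v)$ to $(\theta,p)$ is therefore a change (6), and the rule is (15) with $\gamma=0$. ■

REMARK 6 For convex domains with positive curvature, the classical formulae

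$$\mathcal A=\frac12\int_0^{2\pi}(p^2-p'^2)\,d\theta,\qquad\mathcal P=\int_0^{2\pi}p\,d\theta$$

hold (see Hurwitz, 1902). Passing from the circle $p\equiv r_0$ to $p=r_0+\varphi$ changes the Lagrangian $-\mathcal A+r_0\mathcal P$ by exactly $\frac12\int_0^{2\pi}(\varphi'^2-\varphi^2)\,d\theta$. The integral is the quadratic form in Eppler (2000, Lemma 6), here without a remainder. By Theorem 5, no other symmetric local rule removes the remainder from both the objective and the constraint.
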